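# ON THE ACCELERATION OF DIFFERENTIABLE CONVEX MINIMIZATION BY SMEARED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper examines the ε-smeared steepest descent direction, devised for nondifferentiable problems, on convex problems with a Lipschitz gradient and an initial level set within bounded distance of the solutions. It is shown that a search over the smearing radius gives a memoryless descent method with error $O(1/k^2)$ after $k$ iterations. In high dimension, this order is optimal for methods which move in the span of smeared directions and use exact or classical Armijo line searches. If the Hessian is also Lipschitz, the method has the global iteration bound of the cubically regularized Newton method, plus a squared logarithm. Bundles of $2n$ gradients then suffice, at the price of a factor $\sqrt n$. For quadratics with condition number $\kappa$, the best choice of radii and step sizes reduces the error by a factor $\eta$ in $(2/(3\pi^2)+o(1))\ln\kappa\,\ln(1/\eta)$ iterations, in the worst case, as $\kappa\to\infty$ and $\eta\to0$. These bounds count iterations, not gradient evaluations.

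## Introduction

Polak, Mayne and Wardi [P1] extended several differentiable optimization algorithms to locally Lipschitz problems by replacing each gradient with the convex hull of the generalized gradients in a ball of radius $\varepsilon$, a set introduced by Goldstein [G1]. In their schemes this "smearing" is a safeguard against corners, and it is withdrawn as a solution is approached.

Subsequent work has produced sampling implementations [B1], complexity bounds for Lipschitz functions [Z1, C2], and local results under growth conditions [D1, K1, L1]. The closest to our subject is that of Kong and Lewis [K1]. Under a growth condition, they obtain an error $O(\log s/s)$ after $s$ exact smeared directions, and under further hypotheses a nearly linear rate. The aim there is to recover, for nonsmooth functions, rates which the gradient method has for smooth ones. We know of no result showing that smearing improves on the gradient method for smooth convex problems.

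In this paper we ask the converse of the question in [P1]: what does the extended algorithm do on the differentiable problems from which it came? We find that smearing accelerates it, and that the gain depends on how nearly quadratic the cost is. For convex costs with a Lipschitz gradient and quadratic growth, $O(\sqrt\kappa)$ iterations halve the error (Section 2). For quadratic costs, $O(\log\kappa)$ iterations do, and Lipschitz Hessians lie in between (Section 3). Section 4 determines the sharp constant for quadratics. Section 5 shows that, in general, $\sqrt\kappa$ cannot be improved with the usual line searches. The radius test of the conceptual algorithm in [P1] suppresses the effect near a solution, whereas a test of the form used in their implementable algorithm can retain it.

The rate $O(1/k^2)$ is usually obtained by momentum [N1]. The long step schedules of [A1] avoid momentum and give about $O(k^{-1.27})$. Those methods use one gradient per iteration, while a smeared direction draws on a whole ball, so we claim no saving in gradient evaluations. A different nonlocal operation, exact minimization of the cost over a ball, is studied in [C1].

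## 1. Preliminary Results

We write $B(x,\varepsilon)$ for the closed Euclidean ball, $Nr(Y)$ for the point of least norm in a compact convex set $Y$, and $t_+\triangleq\max\{t,0\}$.

**Assumption 1.1:** The function $f:\mathbb R^n\to\mathbb R$ is convex, its gradient is Lipschitz with constant $L>0$, and its set $X^*$ of minimizers is nonempty. With
$$\Delta(x)\triangleq f(x)-\min f,\qquad d(x)\triangleq\operatorname{dist}(x,X^*),$$
and $x_0$ the starting point, $R\triangleq\sup\{d(x)\mid f(x)\le f(x_0)\}$ is finite. ¤

This assumption holds throughout. Where stated, we also assume *quadratic growth*: for some $\mu>0$,
$$\Delta(x)\ge\tfrac{\mu}{2}d(x)^2\quad\text{whenever } f(x)\le f(x_0). \tag{1.1}$$
We then set $\kappa\triangleq L/\mu$. Strong convexity implies (1.1).

**Fact 1.1 [N1, Theorem 2.1.5]:** For all $x,y\in\mathbb R^n$,
$$\frac{1}{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2. \tag{1.2}$$
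¤

We shall use freely the elementary bounds $\Delta(x)\le Ld(x)^2/2$ and $\Delta(x)\le\|\nabla f(x)\|\,d(x)\le Ld(x)^2$.

**Definition 1.1 [G1, P1]:** For $\varepsilon\ge0$, the smeared gradient and the smeared steepest descent direction are
$$\partial_\varepsilon f(x)\triangleq\operatorname{co}\{\nabla f(y)\mid y\in B(x,\varepsilon)\},\qquad h_\varepsilon(x)\triangleq-Nr(\partial_\varepsilon f(x)).$$
¤

**Fact 1.2 [G1]:** If $h=h_\varepsilon(x)\ne0$, then $\langle\nabla f(y),h\rangle\le-\|h\|^2$ for all $y\in B(x,\varepsilon)$. Hence
$$f(x+\varepsilon h/\|h\|)\le f(x)-\varepsilon\|h\|. \tag{1.3}$$
¤

The next lemma is a form of the transportation formula for subgradients [H1]. What matters is that its error term is quadratic in $\varepsilon$.

**Lemma 1.1:** For all $x$ and all $\varepsilon\ge0$,
$$\Delta(x)\le\|h_\varepsilon(x)\|\,d(x)+L\varepsilon^2/2. \tag{1.4}$$

**Proof:** Let $x^*$ be the minimizer nearest to $x$, and let $y\in B(x,\varepsilon)$. By (1.2) and convexity,
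$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+L\varepsilon^2/2,\qquad f(x^*)\ge f(y)+\langle\nabla f(y),x^*-y\rangle.$$
Hence $\Delta(x)\le\langle\nabla f(y),x-x^*\rangle+L\varepsilon^2/2$. This inequality is preserved by convex combinations of the gradients, and (1.4) follows. ¤

To treat conceptual and implementable algorithms together, we allow the ball to be replaced by a subset.

**Definition 1.2:** A *pattern* with constant $\sigma\in(0,1]$ is a compact set $S\subset B(0,1)$ such that $B(0,\sigma)\subset\operatorname{co}S$. Its bundle at $x$ is
$$Y_\varepsilon(x)\triangleq\operatorname{co}\{\nabla f(x+\varepsilon s)\mid s\in S\}.$$
¤

The pattern $S=B(0,1)$ has $\sigma=1$ and $Y_\varepsilon(x)=\partial_\varepsilon f(x)$. The $2n$ signed coordinate vectors form a pattern with $\sigma=1/\sqrt n$.

## 2. Lipschitz Gradients: Conceptual Algorithms

The algorithm below backtracks on the radius, and then keeps the best point found.

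**Algorithm 2.1.**

*Parameters:* $\varepsilon_0\ge R$; a pattern $S$ with constant $\sigma$.

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* If $\nabla f(x_i)=0$, stop. Else set $\varepsilon=\varepsilon_0$.

*Step 2:* Compute $h=-Nr(Y_\varepsilon(x_i))$ and the trial point $x_i(\varepsilon)=x_i+\sigma\varepsilon h/\|h\|$. If $h=0$, take $x_i(\varepsilon)=x_i$.

*Step 3:* If $f(x_i(\varepsilon))>f(x_i)-\sigma\varepsilon\|\nabla f(x_i)\|/4$, replace $\varepsilon$ by $\varepsilon/2$ and go to Step 2.

*Step 4:* Let $x_{i+1}$ be a point of least cost among the trial points computed at $x_i$. Set $i=i+1$ and go to Step 1. ¤

When discussing a single iteration, we write $x=x_i$, $\Delta=\Delta(x)$, $d=d(x)$ and $D=f(x_i)-f(x_{i+1})$. We let $E\triangleq\{2^{-j}\varepsilon_0\mid j=0,1,\dots\}$.

**Lemma 2.1:** The loop in Steps 2 and 3 is finite, and its last radius $\varepsilon_*$ satisfies
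$$\varepsilon_*\ge\frac{\Delta}{8Ld},\qquad D\ge\frac{\sigma\varepsilon_*\|\nabla f(x)\|}{4}\ge\frac{\sigma\varepsilon_*\Delta}{4d}. \tag{2.1}$$

**Proof:** Suppose that $\varepsilon\le\|\nabla f(x)\|/(4L)$, and let $g=Nr(Y_\varepsilon(x))$. Then $\|g-\nabla f(x)\|\le L\varepsilon$. Hence, for $y\in B(x,\varepsilon)$,
$$\langle\nabla f(y),g/\|g\|\rangle\ge\|g\|-2L\varepsilon\ge\|\nabla f(x)\|-3L\varepsilon\ge\|\nabla f(x)\|/4,$$
so the loop ends at this radius if it has not ended earlier. Since $\varepsilon_0\ge d\ge\|\nabla f(x)\|/L$, we get $\varepsilon_*\ge\|\nabla f(x)\|/(8L)$. The remaining claims follow from Steps 3 and 4 and $\|\nabla f(x)\|\ge\Delta/d$. ¤

In particular, an iteration tries at most $1+\log_2(8L\varepsilon_0R/\Delta)$ radii.

**Theorem 2.1:** Let $S=B(0,1)$ and $\sigma=1$. Then the iterates of Algorithm 2.1 satisfy
$$\Delta(x_k)\le 64LR^2/k^2,\qquad k\ge1. \tag{2.2}$$
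If (1.1) holds, then also
$$\Delta(x_{i+1})\le\Big(1-\frac1{6\sqrt\kappa}\Big)\Delta(x_i),\qquad i\ge0. \tag{2.3}$$

**Proof:** Since $\sqrt{\Delta/L}\le d\le\varepsilon_0$, there is an $\varepsilon\in E$ with $\frac12\sqrt{\Delta/L}<\varepsilon\le\sqrt{\Delta/L}$. By (1.4), $\|h_\varepsilon(x)\|\ge\Delta/(2d)$.

If this radius is tried, (1.3) gives $D\ge\varepsilon\Delta/(2d)$. If it is not, then $\varepsilon_*\ge2\varepsilon$, and (2.1) gives the same bound. Therefore
$$D\ge\frac{\Delta^{3/2}}{4d\sqrt L}. \tag{2.4}$$

Under (1.1) we have $d\le\sqrt{2\Delta/\mu}$, which yields (2.3). In general $d\le R$. Since $(1-t)^{-1/2}\ge1+t/2$ on $[0,1)$, it follows that
$$\Delta(x_{i+1})^{-1/2}\ge\Delta(x_i)^{-1/2}+\frac1{8R\sqrt L}$$
as long as $\Delta(x_{i+1})>0$. Summation gives (2.2). ¤

We now compare the two radius tests in [P1]. The conceptual algorithm there takes the largest radius in a geometric sequence for which $\|h_\varepsilon(x)\|^2\ge\delta\varepsilon$, with $\delta>0$ fixed. This forces $\varepsilon\le\|\nabla f(x)\|^2/\delta$, and hence
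$$\|h_\varepsilon(x)+\nabla f(x)\|\le(L/\delta)\|\nabla f(x)\|^2.$$
Near a solution, the direction is thus the negative gradient up to a second order term.

The implementable algorithm in [P1], like the method in [K1], compares $\varepsilon$ with the first power of the norm. With exact directions and suitable scaling, such a test already gives acceleration.

**Proposition 2.1:** Suppose that (1.1) holds. Let $\varepsilon_0\ge R$ and $\delta=\sqrt{\mu L}$. For $x\notin X^*$ with $f(x)\le f(x_0)$, let $\varepsilon$ be the largest element of $E$ such that $\|h_\varepsilon(x)\|\ge\delta\varepsilon$. Then
$$\Delta\big(x+\varepsilon h_\varepsilon(x)/\|h_\varepsilon(x)\|\big)\le\Big(1-\frac1{32\sqrt\kappa}\Big)\Delta(x).$$

**Proof:** Let $\varepsilon_1=\sqrt{\Delta/(8L)}\le\varepsilon_0$. For $\varepsilon'\le\varepsilon_1$, (1.4) and (1.1) give
$$\|h_{\varepsilon'}(x)\|\ge\Delta/(2d)\ge\sqrt{\mu\Delta/8}=\delta\varepsilon_1.$$
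Hence $\varepsilon>\varepsilon_1/2$. By (1.3), the cost decreases by at least $\delta\varepsilon^2\ge\Delta/(32\sqrt\kappa)$. ¤

## 3. Lipschitz Hessians: Implementable Algorithms

When $S$ is finite, Step 2 requires finitely many gradients and the nearest point of a polytope, which is a finite computation [W2]. In this section we allow any pattern and make the following hypothesis.

**Assumption 3.1:** $f$ is twice differentiable, and its Hessian is Lipschitz, in the operator norm, with constant $M\ge0$. ¤

An average of gradients is then nearly a gradient. This observation was used for nonconvex problems in [C2].

**Lemma 3.1:** Suppose that Assumption 3.1 holds. Let $y=\sum_jw_jy_j$ be a convex combination of points $y_j\in B(x,\varepsilon)$. Then
$$\Big\|\sum_jw_j\nabla f(y_j)-\nabla f(y)\Big\|\le M\varepsilon^2/2.$$

**Proof:** Expand each $\nabla f(y_j)$ about $y$. The linear terms cancel. The remainders contribute at most $\frac M2\sum_jw_j\|y_j-y\|^2\le\frac M2\sum_jw_j\|y_j-x\|^2$. ¤

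**Theorem 3.1:** Suppose that Assumption 3.1 holds. Then every iteration of Algorithm 2.1, with any pattern, satisfies
$$D\ge\frac{\sigma\Delta}{40\log_2(Ld^2/\Delta)+18\sqrt{Md^3/\Delta}}. \tag{3.1}$$

**Proof:** The idea is to join $x$ to a minimizer through points of small gradient, one for each radius.

(a) Let $\varepsilon$ be a radius which is tried, and let $g=Nr(Y_\varepsilon(x))$. Every $y\in B(x,\sigma\varepsilon)$ is a convex combination of points of $x+\varepsilon S$. By Lemma 3.1, $\nabla f(y)$ is therefore within $M\varepsilon^2/2$ of $Y_\varepsilon(x)$. If $g\ne0$, it follows that
$$\langle\nabla f(y),g/\|g\|\rangle\ge\|g\|-M\varepsilon^2/2.$$
Integrating along the trial step, we obtain
$$\|g\|\le\frac D{\sigma\varepsilon}+\frac{M\varepsilon^2}2,$$
which also holds if $g=0$. Now apply Lemma 3.1 to the convex combination which represents $g$. This gives a point $y(\varepsilon)\in B(x,\varepsilon)$ such that
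$$\|\nabla f(y(\varepsilon))\|\le\frac D{\sigma\varepsilon}+M\varepsilon^2. \tag{3.2}$$

(b) Let $\Lambda=Ld^2/\Delta\ge2$, $\Gamma=Md^3/\Delta$ and $\hat\varepsilon=d/(1+\sqrt{5\Gamma})$. Let $\bar\varepsilon\in E$ satisfy $\hat\varepsilon/2<\bar\varepsilon\le\hat\varepsilon$. Then
$$\bar\varepsilon\le d,\qquad M\bar\varepsilon^2d\le\Delta/5. \tag{3.3}$$
If $\varepsilon_*>\bar\varepsilon$, then $\varepsilon_*>\hat\varepsilon$. In that case (2.1) gives $D\ge\sigma\Delta/(4+4\sqrt{5\Gamma})$, which implies (3.1).

(c) Otherwise, $\bar\varepsilon=2^J\varepsilon_*$ for an integer $J\ge0$, and $J\le3+\log_2\Lambda$ by (2.1). The radii $t_j=2^j\varepsilon_*$, $0\le j\le J$, are all tried. Set $y_j=y(t_j)$. Then $\|y_j-y_{j+1}\|\le3t_j$ and $d(y_J)\le2d$. By convexity, (2.1) and (3.2),
$$
\begin{aligned}
f(x)-f(y_0)&\le\varepsilon_*\|\nabla f(x)\|\le4D/\sigma,\\
f(y_j)-f(y_{j+1})&\le3D/\sigma+3Mt_j^3,\qquad 0\le j<J,\\
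\Delta(y_J)&\le2dD/(\sigma\bar\varepsilon)+2M\bar\varepsilon^2d.
\end{aligned}
$$
We add these inequalities. Since $\sum_{j<J}t_j^3\le\bar\varepsilon^3/7$, (3.3) shows that the terms containing $M$ total at most $17\Delta/35<\Delta/2$. Hence
$$\frac\Del2\le\frac D\sigma\Big(4+3J+\frac{2d}{\bar\varepsilon}\Big)\le\frac D\sigma\big(17+3\log_2\Lambda+4\sqrt{5\Gamma}\big).$$
Since $\log_2\Lambda\ge1$ and $8\sqrt5<18$, this proves (3.1). ¤

**Corollary 3.1:** Suppose that Assumption 3.1 holds, and let $0<\eta<\Delta_0\triangleq\Delta(x_0)$. Then Algorithm 2.1 achieves $\Delta(x_k)\le\eta$ within
$$\frac C\sigma\Big(\sqrt{MR^3/\eta}+\log_2^2(LR^2/\eta)\Big) \tag{3.4}$$
iterations, where $C$ is an absolute constant. If (1.1) holds, it does so within
$$\frac C\sigma\Big((M^2\Delta_0/\mu^3)^{1/4}+\log_2(2\kappa)\log_2(2\Delta_0/\eta)\Big) \tag{3.5}$$
iterations.

**Proof:** By (3.1), the number of iterates with $t<\Delta(x_i)\le2t$ is at most
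$$1+\sigma^{-1}\big(40\log_2(LR^2/t)+18\sqrt{MR^3/t}\big).$$
Summing over $t=2^l\eta<\Delta_0$, $l=0,1,\dots$, gives (3.4). Under (1.1), we use instead $Ld^2/\Delta\le2\kappa$ and $Md^3/\Delta\le M(2/\mu)^{3/2}(2t)^{1/2}$. The same summation gives (3.5). ¤

The first terms in (3.4) and (3.5) have the order of the global bounds for the cubically regularized Newton method [N2]. The constant $L$ enters only through logarithms. Yet Algorithm 2.1 forms no Hessian and uses none of $L$, $M$, $\mu$. With the coordinate pattern it is implementable, and $1/\sigma=\sqrt n$.

## 4. Quadratic Problems

For $M=0$, the bound (3.5) is logarithmic in $\kappa$. We now show that the logarithm is necessary, and find the best constant in front of it.

Let $f(x)=\frac12\langle x,Ax\rangle$, with $A$ symmetric and its spectrum in $[1,\kappa]$. Consider all processes
$$x_{i+1}=x_i+\lambda_ih_{\varepsilon_i}(x_i),\qquad\varepsilon_i\ge0,\quad\lambda_i\in\mathbb R. \tag{4.1}$$

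**Lemma 4.1:** For $x\ne0$, the equation $\varepsilon=\|A^2(A^2+s^2I)^{-1}x\|$ defines a bijection between $s\in(0,\infty)$ and $\varepsilon\in(0,\|x\|)$, and
$$h_\varepsilon(x)=-s^2A(A^2+s^2I)^{-1}x. \tag{4.2}$$

**Proof:** The displayed norm decreases continuously and strictly from $\|x\|$ to $0$ as $s$ increases. Next, $\partial_\varepsilon f(x)=\{A(x+v)\mid\|v\|\le\varepsilon\}$. The vector $v=-A^2(A^2+s^2I)^{-1}x$ satisfies $\|v\|=\varepsilon$ and $A^2(x+v)+s^2v=0$. It therefore minimizes the convex function $\|A(x+v)\|^2$ over $\|v\|\le\varepsilon$, which gives (4.2). ¤

Thus a step multiplies the component of $x$ belonging to an eigenvalue $a$ by
$$1-\tau\operatorname{sech}(\ln a-\ln s),\qquad\tau=\lambda s/2. \tag{4.3}$$
The radius selects a band of the spectrum, and the step has little effect far outside that band. For $\varepsilon=0$ the multiplier is $1-\lambda a$, and for $\varepsilon\ge\|x\|$ it is $1$.

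**Lemma 4.2:** Every one of these multipliers $r(\cdot)$ satisfies
$$\int_{-\infty}^\infty\big(-\ln|r(e^t)|\big)_+\,dt\le\frac{3\pi^2}4,$$
with equality for (4.3) when $\tau=1$.

**Proof:** Let $\chi(t)=-\ln(1-e^{-|t|})$. For $\tau=\cosh b$ with $b\ge0$, the factorization $\cosh t-\cosh b=2\sinh\frac{t+b}2\sinh\frac{t-b}2$ gives
$$-\ln|1-\tau\operatorname{sech}t|=\chi(t+b)+\chi(t-b)+\ln(1+e^{-2|t|})-(b-|t|)_+.$$
The first three terms are nonnegative. Their integrals, obtained from the logarithmic series, are $\pi^2/3$, $\pi^2/3$ and $\pi^2/12$. This proves the bound for $\tau\ge1$, with equality for $b=0$.

For $\tau<1$, use $1-\tau\operatorname{sech}t\ge1-\operatorname{sech}t$. Finally, $-\ln|1-\lambda e^t|$ is at most $\chi(t+\ln\lambda)$ if $\lambda>0$, and is nonpositive otherwise. ¤

Define the best worst-case reduction in $k$ steps by
$$\rho_k(\kappa)\triangleq\sup_{n,\,A,\,x_0\ne0}\ \inf_{\{\varepsilon_i,\lambda_i\}}\ \frac{f(x_k)}{f(x_0)}.$$

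**Theorem 4.1:** For all $k\ge1$ and $\kappa>1$,
$$\rho_k(\kappa)\ge\exp\Big(-\frac{3\pi^2k}{2\ln\kappa}\Big). \tag{4.4}$$
Furthermore, as $\kappa\to\infty$ and $k/\ln\kappa\to\infty$,
$$\ln\rho_k(\kappa)=-(1+o(1))\frac{3\pi^2k}{2\ln\kappa}. \tag{4.5}$$

**Proof:** Let $\ell=\ln\kappa$.

(a) Let $A$ be diagonal with entries $a_j=\kappa^{j/n}$, $1\le j\le n$, and let $x_0$ have components $a_j^{-1/2}$. For any process (4.1),
$$\frac{f(x_k)}{f(x_0)}=\frac1n\sum_{j=1}^np(a_j)^2,$$
where $p$ is the product of $k$ multipliers. It is a rational function of degree at most $2k$ with no positive poles.

Let $\psi(t)=\min\{1,p(e^t)^2\}$. Unless $p$ is constant, $\psi$ takes each value in $(0,1)$ at most $4k$ times. In either case its total variation is at most $4k$, so
$$\frac{f(x_k)}{f(x_0)}\ge\frac1\ell\int_0^\ell\psi(t)\,dt-\frac{4k}n.$$
By Lemma 4.2, $\int_0^\ell\ln\psi\ge-3\pi^2k/2$. Jensen's inequality now bounds the mean of $\psi$ from below by the right side of (4.4). Letting $n\to\infty$ proves (4.4).

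(b) We use geometrically spaced parameters, as in alternating direction methods [W1]. Let $T=\sqrt\ell$ and $q=(\ell+2T)/k$, so that $T\to\infty$ and $q\to0$. By Lemma 4.1, we may choose the steps so that $\tau_i=1$ and $\ln s_i=-T+iq$ for $0\le i<k$, stopping if the origin is reached.

The function $\phi(t)=-\ln(1-\operatorname{sech}t)$ is even, positive, and decreasing on $(0,\infty)$. Suppose that $T\ge2q$ and $t\in[0,\ell]$. Comparing the sum with an integral on each side of $t$, we get
$$\sum_{i<k}\phi(t-\ln s_i)\ge\frac2q\int_q^T\phi.$$
Hence, for every $A$ and $x_0$,
$$\frac{f(x_k)}{f(x_0)}\le\exp\Big(-\frac4q\int_q^T\phi\Big).$$
The integral tends to $3\pi^2/8$ by Lemma 4.2, and $1/q=(1+o(1))k/\ell$. Together with (4.4), this proves (4.5). ¤

## 5. Lower Bounds

One might now suspect that Theorem 2.1 is merely a weak estimate. The usual worst-case example for gradient methods [N1] cannot decide this, since it is quadratic. We therefore construct a different one.

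As in classical lower bounds, and in the one for ball oracles [C1], coordinates will be revealed a few at a time. Two further devices are needed. An extra variable makes the smeared direction vanish at all large radii. At small radii, barriers which will later obstruct the method may already meet the ball, but they are shaped so as not to affect the nearest point.

Let $N\ge8$ be an integer and let $\theta=1/\sqrt N$. Write $x=(y,u,z)\in\mathbb R\times\mathbb R^N\times\mathbb R$ and $w=1-y/N$. Define
$$K\triangleq\{(y,u)\mid u^j\le-\theta(y-j)_+,\ j=1,\dots,N\},$$
$$f(x)\triangleq w^2+(z-w)_+^2+(-z-w)_+^2+\operatorname{dist}((y,u),K)^2. \tag{5.1}$$
We take $x_0=0$.

The set $K$ is closed and convex. We denote the projection of $(y,u)$ on $K$ by $(\hat y,\hat u)$, so that the last term of (5.1) has gradient $2(y-\hat y,u-\hat u)$. Since $K$ is stable under decreasing $y$, we always have $\hat y\le y$.

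**Lemma 5.1:** The function (5.1) has $\min f=0$ and $f(x_0)=1$. It satisfies Assumption 1.1 and (1.1) with
$$L=4,\qquad R\le2N,\qquad\mu=1/(2N^2),\qquad\kappa=8N^2.$$

**Proof:** Each term is convex and continuously differentiable. Almost everywhere, the Hessian in $(y,z)$ of the first three terms is at most $\operatorname{diag}(6/N^2,4)$. That of the last term, in $(y,u)$, is at most $2I$. Hence we may take $L=4$.

Clearly $f(0)=1$, and $f$ vanishes exactly on $X^*=\{(N,u,0)\mid(N,u)\in K\}$. Given $x$, let $e=\operatorname{dist}((y,u),K)$ and $v^j=\hat u^j-\theta(N-\hat y)_+$. Then $(N,v,0)\in X^*$, and so
$$d(x)\le|z|+e+\sqrt2\,|N-\hat y|\le|z|+e+\sqrt2\,(N|w|+e).$$
Now $|w|\le\sqrt{f(x)}$, $e\le\sqrt{f(x)}$, and $|z|\le w+(|z|-w)_+\le2\sqrt{f(x)}$. Therefore
$$d(x)\le(3+\sqrt2+\sqrt2N)\sqrt{f(x)}\le2N\sqrt{f(x)}.$$
¤

For $b\ge0$, define the subspace
$$V(b)\triangleq\{x\mid z=0,\ \text{and}\ u^j=0\text{ for all }j>b+3\}.$$

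**Lemma 5.2:** Suppose that $x\in V(b)$, $y\le b\le N/2$ and $f(x)\le1$. Then $h_\varepsilon(x)\in V(b)$ for every $\varepsilon\ge0$.

**Proof:** *Case 1: $\varepsilon\ge3$.* Let $\hat w=1-\hat y/N$. Since $f(x)\le1$, the point $(\hat y,\hat u)$ is within distance $1$ of $(y,u)$, and $0\le\hat w\le9/8$. Hence both points $(\hat y,\hat u,\pm2\hat w)$ belong to $B(x,3)$. By (5.1), the gradients there are $(0,0,\pm2\hat w)$. Their mean is zero, so $h_\varepsilon(x)=0$.

*Case 2: $\varepsilon<3$.* Since $f$ is even in $z$, the set $\partial_\varepsilon f(x)$ is invariant under reflection of $z$. Its nearest point is unique, and thus has zero $z$-component.

Let $K'\supset K$ be obtained by replacing each constraint with $j>b+3$ by $u^j\le0$. Projection on $K'$ acts on each of these coordinates separately from all the others, and does not increase $y$. All points of $B(x,\varepsilon)$ have first coordinate less than $b+3$. For such points, the projection on $K'$ therefore lies in $K$, and equals the projection on $K$.

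Consequently, on $B(x,\varepsilon)$ we have $\partial f/\partial u^j=2(u^j)_+$ for $j>b+3$, and the other partial derivatives do not depend on these coordinates. Let $P$ be the orthogonal projection which sets them to zero. Since $Px=x$, the map $P$ sends $B(x,\varepsilon)$ into itself, and
$$P\nabla f(x')=\nabla f(Px')\qquad\text{for all }x'\in B(x,\varepsilon).$$
Thus $P$ maps $\partial_\varepsilon f(x)$ into itself. As $P$ does not increase norms, it fixes the unique nearest point. ¤

The next theorem permits any number of radii at each iterate, and full memory of earlier directions.

**Theorem 5.1:** Let $f$ be given by (5.1) and let $x_0=0$. Suppose that, for all $i$, $f(x_i)\le f(x_0)$ and
$$x_{i+1}\in\operatorname{span}\{h_\varepsilon(x_l)\mid\varepsilon\ge0,\ 0\le l\le i\}. \tag{5.2}$$

(i) Then $\Delta(x_i)>\Delta(x_0)/4$ for all $i<N^{2/3}/8$.

(ii) Suppose in addition that, for some $\alpha\in(0,1)$, every step satisfies at least one of
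$$\langle\nabla f(x_{i+1}),x_{i+1}-x_i\rangle\le0, \tag{5.3a}$$
$$f(x_{i+1})-f(x_i)\le\alpha\langle\nabla f(x_i),x_{i+1}-x_i\rangle. \tag{5.3b}$$
Then $\Delta(x_i)>\Delta(x_0)/4$ for all $i\le\sqrt\alpha\,N/20$.

**Proof:** Write $x_i=(y_i,u_i,z_i)$. If $y_i<N/2$, then $f(x_i)>1/4$. It therefore suffices to bound from below the first index $k$, if there is one, with $y_k\ge N/2$.

For $i<k$, set $b_i=\max\{y_0,\dots,y_i\}$, and set $b_k=N/2$. The increments $m_i=b_{i+1}-b_i$ are nonnegative and sum to $N/2$. By Lemma 5.2, (5.2) and induction,
$$\nabla f(x_i)\in V(b_i),\qquad x_{i+1}\in V(b_i),\qquad i<k. \tag{5.4}$$

Fix $i<k$. Let $(\hat y,\hat u)$ be the projection of $(y_{i+1},u_{i+1})$ on $K$, and set
$$e_i\triangleq\sum_{j>b_i+3}(\hat u^j)^2.$$
If $m_i>0$, then $y_{i+1}\ge b_{i+1}$. Since $f(x_{i+1})\le1$, it follows that $\hat y\ge b_{i+1}-1$, and hence
$$-\hat u^j\ge\theta(b_{i+1}-1-j)_+.$$
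The first integer above $b_i+3$ is at most $b_i+4$, and the right side vanishes for $j\ge N/2$. Comparison with an integral gives
$$e_i\ge\frac1N\int_{b_i+4}^\infty(b_{i+1}-1-t)_+^2\,dt=\frac{(m_i-5)_+^3}{3N}. \tag{5.5}$$
This also holds when $m_i=0$.

(i) By (5.4), $e_i\le f(x_{i+1})\le1$. Hence $m_i\le5+(3N)^{1/3}\le4N^{1/3}$, and so $k\ge N^{2/3}/8$.

(ii) Let $D_i=f(x_i)-f(x_{i+1})$ and $G_i=\|\nabla f(x_{i+1})-\nabla f(x_i)\|^2$. We apply (1.2) with $L=4$. Under (5.3a), linearization at $x_{i+1}$ gives $G_i/8\le D_i$. Under (5.3b), linearization at $x_i$ gives $G_i/8\le(1/\alpha-1)D_i$. In both cases $G_i\le8D_i/\alpha$.

By (5.4), for $j>b_i+3$ the $u^j$-components of the two gradients are $0$ and $-2\hat u^j$. Hence $G_i\ge4e_i$. Since $\sum_{i<k}D_i\le1$, (5.5) yields
$$\sum_{i<k}(m_i-5)_+^3\le6N/\alpha.$$
By Hölder's inequality,
$$\frac N2=\sum_{i<k}m_i\le5k+(6Nk^2/\alpha)^{1/3}.$$
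If $k\le\sqrt\alpha N/20$, the right side is at most $N/4+(6/400)^{1/3}N<N/2$, a contradiction. ¤

Condition (5.3a) holds for exact line searches. By Fact 1.2, it also holds for the algorithms of Theorem 2.1 and Proposition 2.1. Condition (5.3b) is the classical Armijo inequality. Since $\kappa=8N^2$ and $LR^2\le16N^2$, part (ii) shows that the order $LR^2/k^2$ in (2.2) is optimal for this class of methods, in dimension proportional to $k$. So is the order $\sqrt\kappa$ for reducing the error by a factor of four under (1.1).

To conclude, we note two limits of this result. The function (5.1) has quadratic growth but is not strongly convex. Also, for descent steps which violate both (5.3a) and (5.3b), as the smeared Armijo rule of [P1] allows, we have only the bound of order $\kappa^{1/3}$ in part (i). We do not know whether such steps can attain it.
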